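\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\esp{\mathbb{E}}
\def\g{\mathfrak{g}}
\def\Tr{{\rm tr}}
\def\dv{{\rm div}\,}
\def\hmu{\hat\mu}
\def\eps{\varepsilon}

\title{How much symmetry does $C_p$ need?\\
Estimators of loss for group-invariant distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows' $C_p$ yields an unbiased estimator of the prediction loss under all
spherically symmetric error distributions. In this article, we ask what remains
when the errors are only invariant under a compact group $G$ of orthogonal
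matrices. For almost every design, smooth estimators all admit unbiased
estimators of loss if and only if the number $p$ of regressors is at most the
largest dimension of an orbit of $G$. We also give the criterion for each
particular design, and a closed form which extends $C_p$. For circularly
symmetric errors in $\R^n$, which include periodic stationary Gaussian noise of
unknown spectrum, and for almost every design, the loss of the lasso can be
estimated without bias if and only if $p\le n/2$. For real i.i.d.\ errors of
unknown symmetric density, or Gaussian errors with unknown unequal variances,
this is impossible for every design.
\end{abstract}

\section{Introduction}

Many criteria for model selection are unbiased estimators of a loss, and their
scope is the class of distributions over which they remain unbiased. We study
this scope in the linear regression model
\begin{equation}\label{eq:LM}
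Y=\mu+\eps,\qquad \mu=X\beta,
\end{equation}
where $X=(x_1,\dots,x_p)$ is a fixed $n\times p$ matrix of rank $p\ge1$. Let $V$
be its column space, $P$ the orthogonal projector onto $V$ and $P^\perp=I-P$. We
write $Z=PY$ for the least squares fit and $U=P^\perp Y$ for the residual. An
estimator $\hmu=X\hat\beta$ is assessed through the loss $\|\hmu-\mu\|^2$.

For i.i.d.\ Gaussian errors and a Lipschitz estimator $\hmu=\hmu(Z)$, the work of
\citet{mallows} and \citet{stein} leads to the unbiased estimator of loss
\begin{equation}\label{eq:d0}
\delta_0=\|Y-\hmu\|^2+(2\,\dv\hmu-n)\,\hat\sigma^2,\qquad
\hat\sigma^2=\|U\|^2/(n-p),
\end{equation}
which is $\hat\sigma^2C_p$. Using an identity of \citet{fw}, \citet{bcfsw} showed
that $\delta_0$ is unbiased as soon as the law of $\eps$ is invariant under the
orthogonal group $O(n)$. They contrast two ways of leaving the Gaussian model,
keeping invariance or keeping independence, and note that their method is not
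available for the second. This raises two questions. Is the whole group $O(n)$
needed? And is the obstacle for independent errors one of method, or does no
such criterion exist?

Other extensions of Stein's estimator leave these questions open. The exact
formulas of \citet{hudson} and \citet{eldar} concern specified exponential
families. Those of \citet{fry} allow correlated Gaussian errors, but require the
covariance matrix. \citet{fsw} handle an unknown block diagonal scale matrix by
means of replicated residual vectors, within the elliptical family.
\citet{fathi} dispense with symmetry and bound the resulting bias, while
\citet{tachella} deal with unknown variances or correlations by constraining the
expected derivatives of the estimator. For linear estimators only second moments
matter, and these can often be estimated from the residuals, as in \citet{hrk}.
We are not aware of earlier work determining which symmetries allow exact
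unbiasedness for nonlinear estimators.

Let $G$ be a compact group of orthogonal matrices which preserves the law of
$\eps$, and let $d$ be the largest dimension of its orbits. We obtain three
groups of results.
\begin{itemize}
\item In Sections \ref{sec:group} and \ref{sec:exist}, we extend $\delta_0$ to a
closed form criterion which may use as little as a one-parameter group, and we
then solve the existence problem. For almost every design, all smooth estimators
have an unbiased estimator of loss if and only if $p\le d$. The usual condition
$p<n$ is the case $G=O(n)$.
\item In Section \ref{sec:finite}, we show that the obstacle for independent
errors is real. Whatever the design, a Lipschitz function of $Z$ can have an
unbiased estimator of loss under all i.i.d.\ symmetric errors only if its
divergence is constant.
\item In Section \ref{sec:circ}, we consider circularly symmetric errors, for
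which $d=n/2$. Although the lasso is not smooth, it attains the threshold
$p=n/2$. Formulas of the same shape as $C_p$ stop much earlier, at
$p(p-1)<n$.
\end{itemize}

\section{Loss estimation under a group of symmetries}\label{sec:group}

\subsection{$G$-symmetric distributions}

Throughout, $G$ is a closed subgroup of $O(n)$ which fixes no nonzero vector. Its
Lie algebra $\g$ consists of the skew-symmetric matrices $A$ such that
$e^{sA}\in G$ for all real $s$. The tangent space at $t\in\R^n$ to the orbit of
$t$ is $\g t=\{At:A\in\g\}$, and
\[
d=\max_{t\in\R^n}\dim\g t .
\]
We call $\eps$ \emph{$G$-symmetric} if $Q\eps$ is distributed as $\eps$ for all
$Q\in G$. Its mean is then fixed by $G$, hence zero.

Fix an arbitrary $\kappa>0$, and let $\mathcal P_G$ be the set of $G$-invariant
probability densities $f$ such that $f(y)e^{\kappa\|y\|}$ is bounded. It contains
all invariant Gaussian densities. Estimators $\hmu:\R^n\to V$ are assumed
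measurable and polynomially bounded. A function is called \emph{regular} if it is
$C^\infty$ and each of its derivatives is polynomially bounded. The Jacobian
$J_g$ and the divergence of a function $g=g(Z)$ are taken within $V$. ``Almost
every design'' refers to Lebesgue measure on the $n\times p$ matrices.

\begin{definition}[$G$-unbiasedness]
A statistic $\delta(Y)$ is a \emph{$G$-unbiased estimator of the loss} of $\hmu$
if, for all $\mu\in V$ and all error densities in $\mathcal P_G$, it is integrable
and $\esp[\delta(Y)]=\esp[\|\hmu(Y)-\mu\|^2]$. Likewise, $\gamma(Y)$ is a
\emph{penalty} for $g:\R^n\to V$ if
$\esp[\gamma(Y)]=\esp[\eps^\top g(Y)]$ under all these distributions.
\end{definition}

No condition is placed on the form of $\delta$. Moreover, \emph{our negative
results only use the densities of $\mathcal P_G$ which are smooth and compactly
supported}. The two notions are linked by
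\[
\|\hmu-\mu\|^2=\|\hmu-Z\|^2+\eps^\top(2\hmu-Z)-\eps^\top\mu .
\]
As the last term has mean zero,
\begin{equation}\label{eq:link}
\delta\text{ is $G$-unbiased}\iff
\delta-\|\hmu-Z\|^2\text{ is a penalty for }g=2\hmu-Z .
\end{equation}

Our main example is the lasso, where $\hat\beta$ minimizes
$\frac12\|Y-Xb\|^2+\lambda\|b\|_1$ for a fixed $\lambda>0$. By the Kuhn--Tucker
conditions, its fit is a continuous function of $Z$ which is \emph{piecewise
affine}, that is, affine on each of finitely many polyhedra covering $V$
\citep[see][]{zht}. Near the point $z_0\in V$ with
$X^\top z_0=(0,\dots,0,\lambda)^\top$, these conditions give
\begin{equation}\label{eq:lasso}
\hmu(z)=\frac{(x_p^\top z-\lambda)_+}{\|x_p\|^2}\,x_p,\qquad
\dv\hmu(z)=\mathbf 1\{x_p^\top z>\lambda\}.
\end{equation}

\subsection{A Stein-type identity}

Differentiating along a continuous symmetry is a known source of integration by
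parts formulas; see \citet{cm} for its use in Stein's method. We need the
following version.

\begin{lem}\label{lem:stein}
Let $\eps$ be $G$-symmetric with a density, let $A\in\g$, and let $F:\R^n\to\R$ be
locally Lipschitz. If $F(Y)$ and $\|\eps\|\,\|\nabla F(Y)\|$ are integrable, then
$\esp[(A\eps)^\top\nabla F(Y)]=0$.
\end{lem}

\begin{proof}
By the theorems of Rademacher and Fubini, almost surely $F$ is differentiable at
$\mu+e^{sA}\eps$ for almost all $s$, so that
\[
F(\mu+e^{A}\eps)-F(\mu+\eps)=\int_0^1(Ae^{sA}\eps)^\top\nabla F(\mu+e^{sA}\eps)\,ds .
\]
Take expectations, and use that $e^{sA}\eps$ is distributed as $\eps$.
\end{proof}

\subsection{A closed form extension of $C_p$}

Suppose that $A_1,\dots,A_k\in\g$ satisfy
\begin{equation}\label{eq:iso}
X^\top A_jX=0\ \text{ for all }j,\qquad X^\top\Omega X\text{ is invertible, where }
\Omega=\sum_jA_j^\top A_j .
\end{equation}
Let $\Gamma$ be the invertible operator $P\Omega P$ on $V$, and define from the
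residuals
\[
W_j=PA_jU,\qquad T=\sum_jW_jW_j^\top\,\Gamma^{-1},\qquad c=\Gamma^{-1}P\Omega U .
\]

\begin{thm}\label{thm:closed}
Assume \eqref{eq:iso}, and let $\hmu$ be a Lipschitz function of $Z$. Then
\begin{equation}\label{eq:dG}
\delta_G=\|\hmu-Z\|^2+2\,\Tr(J_{\hmu}T)-\Tr\,T-c^\top(2\hmu-Z)
\end{equation}
is unbiased for $\|\hmu-\mu\|^2$ under every $G$-invariant density with a finite
second moment.
\end{thm}

\begin{proof}
Let $g=g(Z)$ be Lipschitz and $F_j(y)=(PA_jy)^\top\Gamma^{-1}g(Py)$. Since
$PA_jP=0$, we have $W_j=PA_jY=PA_j\eps$. Hence
\[
(A_j\eps)^\top\nabla F_j(Y)=(PA_j^2\eps)^\top\Gamma^{-1}g+W_j^\top\Gamma^{-1}J_gW_j .
\]
Now $\sum_jA_j^2=-\Omega$ and $\Gamma^{-1}P\Omega\eps=P\eps+c$. Summing over $j$
and applying Lemma \ref{lem:stein}, we find that
\begin{equation}\label{eq:pen}
\Tr(J_gT)-c^\top g
\end{equation}
is a penalty for $g$ under all these densities. Take $g=2\hmu-Z$ as in
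\eqref{eq:link}.
\end{proof}

\begin{remark}
For $G=O(n)$ and $p<n$, take the matrices $e_iu_j^\top-u_je_i^\top$, where $(e_i)$
and $(u_j)$ are orthonormal bases of $V$ and $V^\perp$. Then
$\Omega=(n-p)P+pP^\perp$, $c=0$ and $T=\hat\sigma^2I_V$, so that
$\delta_G=\delta_0$. In general, a matrix which is quadratic in the residuals
replaces $\hat\sigma^2$.
\end{remark}

\section{Existence of unbiased loss estimators}\label{sec:exist}

The algebra $\mathcal A$ of $G$-invariant real polynomials on $\R^n$ is finitely
generated and separates the orbits \citep[see][]{ps}. The fibres of the map
formed by a set of generators are thus the orbits, and its generic rank is $n-d$
by the constant rank theorem. Consequently, the field of fractions $\K$ of
$\mathcal A$ has transcendence degree $n-d$, and there are invariants
$\pi=(\pi_1,\dots,\pi_{n-d})$ whose gradients form a basis of $(\g t)^\perp$ for
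all $t$ outside a proper algebraic subset.

\subsection{An algebraic obstruction}

\begin{definition}
A \emph{relation} is a polynomial $R(\xi,t)$ on $V\times\R^n$ which is
$G$-invariant in $t$ and satisfies $R(Pt,t)=0$ for all $t$. Its \emph{symbol} is
the $V$-valued polynomial $\rho(t)=(\nabla_\xi R)(Pt,t)$.
\end{definition}

Every relation imposes a differential equation on the estimator. Passing from
polynomial relations to differential operators is an idea from the theory of
incomplete exponential families \citep{wijsman,kp}. There the relations bind the
natural parameters, whereas here they bind the design to the invariants.

\begin{lem}\label{lem:obs}
Let $\rho$ be the symbol of a relation, and suppose that $g$ has a penalty. If $g$
is $C^\infty$, then $\rho(\nabla)^\top g$ vanishes at every point of $V$. If $g$
depends only on $Z$, then $\rho|_V(\nabla)^\top g=0$ in the sense of distributions
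on $V$.
\end{lem}

\begin{proof}
Let $\gamma$ be a penalty. The function $\psi(y)=y^\top g(y)-\gamma(y)$ is locally
integrable, and
\[
\int\{\mu^\top g(y)-\psi(y)\}\,f(y-\mu)\,dy=0\qquad(\mu\in V)
\]
for all invariant densities $f\in C_c^\infty$, hence by linearity for all
invariant $f\in C_c^\infty$. Write $R=\sum_kb_k(\xi)r_k(t)$ with
$r_k\in\mathcal A$. Replace $f$ by the invariant function $r_k(-\nabla)f$, apply
$b_k(\nabla_\mu)$, and sum over $k$. On $f(y-\mu)$, the operator $\nabla_\mu$ acts
as $-P\nabla$. Thus the terms in which the factor $\mu^\top g$ is not
differentiated contain $R(-P\nabla,-\nabla)f=0$. By the Leibniz rule, what remains
is
\[
\int g(y)^\top[\rho(-\nabla)f](y-\mu)\,dy=0\qquad(\mu\in V).
\]
Both assertions follow on letting $f$ run through a radial approximate identity.
\end{proof}

\subsection{The criterion for a given design}

\begin{thm}\label{thm:crit}
For any $G$ and any design, the following are equivalent.
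\begin{itemize}
\item[(i)] Every regular estimator $\hmu(Y)$ has a $G$-unbiased estimator of loss.
\item[(ii)] $P\g t=V$ for some $t\in\R^n$.
\end{itemize}
In that case, the estimator of loss can be chosen with finite variance under each
density of $\mathcal P_G$.
\end{thm}

\begin{proof}
Assume (ii), and let $g$ be regular. Choose $A_1,\dots,A_p\in\g$ such that the
$p\times p$ matrix $M(t)$ with columns $PA_j^\top t$, written in an orthonormal
basis of $V$, has a determinant $\Delta(t)\not\equiv0$.

We first solve $\Delta(\nabla)H=g$ with control on the growth of $H$. Let
$0<\eta<\kappa/6$, and let $a_1,\dots,a_{2n}$ be the coordinate vectors and their
opposites. Take a smooth partition of unity $(\chi_k)$, homogeneous of degree $0$
outside the unit ball, such that $a_k^\top y\ge\|y\|/(2\sqrt n)-2$ on the support
of $\chi_k$. Then $g_k=e^{-\eta a_k^\top y}\chi_kg$ is a Schwartz function. Every
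nonzero differential operator with constant coefficients has a tempered
fundamental solution \citep{hormander,loj}. Let $E_k$ be a real one for
$\Delta(\nabla+\eta a_k)$. The function
\[
H(y)=\sum_ke^{\eta a_k^\top y}\,(E_k*g_k)(y)
\]
solves the equation. Since $E_k*g_k$ is regular, every derivative of $H$ is
$O(e^{2\eta\|y\|})$.

Now put $F=({\rm adj}\,M)(\nabla)H$, so that $\sum_jPA_j^\top\nabla F_j=g$. Then
\[
\eps^\top g(Y)=\sum_j(A_jP\eps)^\top\nabla F_j(Y)
=\sum_j(A_j\eps)^\top\nabla F_j(Y)-\sum_j(A_jU)^\top\nabla F_j(Y).
\]
By Lemma \ref{lem:stein}, the statistic $-\sum_j(A_jU)^\top\nabla F_j(Y)$ is a
penalty for $g$. It is $O(e^{3\eta\|Y\|})$, hence square integrable. With
\eqref{eq:link}, this proves (i).

Conversely, if (ii) fails, then $V\cap(\g t)^\perp\ne\{0\}$ for every $t$. The
gradients of the $p+n-d$ polynomials $(Pt,\pi(t))$ are therefore linearly
dependent for generic $t$, and these polynomials are algebraically dependent.
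Choose $R_0\ne0$ with $R_0(Pt,\pi(t))\equiv0$ and of least degree in its first
argument. This degree is positive, because the $\pi_k$ are algebraically
independent. By minimality, the relation $R_0(\xi,\pi(t))$ has a nonzero symbol
$\rho$. Take a polynomial $g$ with $\rho(\nabla)^\top g(0)\ne0$. By Lemma
\ref{lem:obs} and \eqref{eq:link}, the estimator $(g+Z)/2$ violates (i).
\end{proof}

\subsection{The critical number of regressors}

The counterexample just constructed may depend on the residuals. To reach the
functions of $Z$, we need a symbol which does not vanish on $V$.

\begin{lem}\label{lem:alg}
Let $p>d$. For almost every design, there are a relation and a homogeneous
polynomial $q$ on $V$ such that $q(x_p)\ne0$ and $\rho(\xi)=q(\xi)\,\xi$ for all
$\xi\in V$.
\end{lem}

\begin{proof}
\emph{Step 1: elimination.} Regard the entries of $t$ and of an $n\times d$ matrix
$v$ as indeterminates, and let $\K'$ be the field of fractions of
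$\mathcal A[v,v^\top t]$. The Jacobian of $t\mapsto(\pi(t),v^\top t)$ is
nonsingular when $t$ is generic and the columns of $v$ span $\g t$. Hence
$\R(t,v)$ is a finite extension of $\K'$. Let $s_1=t,s_2,\dots,s_\nu$ be the
distinct conjugates of the vector $t$ over $\K'$, in an algebraic closure. The
polynomial $\prod_k(\alpha-w^\top s_k)$ in $(\alpha,w)\in\R\times\R^n$ has its
coefficients in $\K'$. Multiplying by a common denominator
$D\in\mathcal A[v,v^\top t]$, we obtain a real polynomial $N(\alpha,w,a,t,v)$,
invariant in $t$, such that
\begin{equation}\label{eq:N}
N(\alpha,w,v^\top t,t,v)=D\prod_{k}(\alpha-w^\top s_k)
=(\alpha-w^\top t)\,N_1(\alpha,w,t,v).
\end{equation}
Here $N_1$ is a real polynomial, since $\alpha-w^\top t$ is monic in $\alpha$. Set
\[
q_0(t,v)=N_1(\|t\|^2,t,t,v)=D\prod_{k\ge2}(\|t\|^2-t^\top s_k).
\]

\emph{Step 2: $q_0$ is not the zero polynomial.} Suppose that a conjugate $s\ne t$
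satisfies $s^\top t=\|t\|^2$. Every invariant takes the same value at $s$ and at
$t$, and $v^\top(t-s)=0$. This last equation shows that $\R(t,s,v)$ has
transcendence degree at most $(n-1)d$ over $\R(t,s)$. Its transcendence degree
over $\R$ is $n+nd$. So that of $\R(t,s)$ is at least $n+d$ over $\R$, and at least
$2d$ over $\K$. But $\R(t)$ and $\R(s)$ each have transcendence degree $d$ over
$\K$. Hence a transcendence basis of $\R(s)$ over $\K$ remains algebraically
independent over $\R(t)$.

For $A\in\g$, the derivation of $\R(t)$ which sends $t$ to $At$ vanishes on $\K$.
Extend it by zero on this basis, and then to the algebraic extension $\R(t,s)$.
The extension vanishes on $\R(s)$. Applying such derivations repeatedly to
$s^\top t=\|t\|^2$ gives $s^\top\Lambda^kt=0$ for all $k\ge1$, where
$\Lambda=\sum_jA_j^\top A_j=-\sum_jA_j^2$ for a basis $(A_j)$ of $\g$. Let $\Pi$ be
the orthogonal projector onto $\ker\Lambda$. As $I-\Pi$ is a polynomial in
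$\Lambda$ without constant term,
\begin{equation}\label{eq:Pi}
\|t\|^2=s^\top\Pi t .
\end{equation}
The space $\ker\Lambda$ consists of the vectors fixed by the identity component of
$G$. So each $\ell\in\ker\Lambda$ has a finite orbit, contained in $\ker\Lambda$.
The polynomial $\prod_{u\in G\ell}(\alpha-u^\top t)$ has invariant coefficients,
hence is unchanged when $s$ replaces $t$, and $\ell^\top s=u^\top t$ for some
$u\in G\ell$. Thus $\Pi s$ is a real linear function of $\Pi t$. By \eqref{eq:Pi},
$\|t\|^2$ is a function of $\Pi t$, which forces $\Pi=I$. Then $s$ is a real linear
function of $t$, and $\|t-s\|^2=2\|t\|^2-2s^\top t=0$ contradicts $s\ne t$.

\emph{Step 3: the relation.} Differentiate \eqref{eq:N} with respect to $t$ in the
direction $At$, then put $\alpha=\|t\|^2$ and $w=t$. Since $N$ is invariant in its
fourth argument and $t^\top At=0$, the vector
$\nabla_aN(\|t\|^2,t,v^\top t,t,v)$ is orthogonal to $v^\top\g t$. This space is
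$\R^d$ for generic $(t,v)$, so the vector vanishes identically. At the same point,
\eqref{eq:N} gives $\partial_\alpha N=q_0$ and $\nabla_wN=-q_0\,t$.

Now take $v=(x_1,\dots,x_d)$. As $p>d$, Step 2 shows that $q_0(x_p,v)\ne0$ for
almost every design. Define
\[
R(\xi,t)=N(\|\xi\|^2,\xi,v^\top\xi,t,v).
\]
This is a relation by \eqref{eq:N}, because $v^\top Pt=v^\top t$ and
$\|Pt\|^2=(Pt)^\top t$. By the chain rule, its symbol at $\xi\in V$ is
$2q_0\xi-q_0\xi=q_0(\xi,v)\,\xi$. Every homogeneous component of $R$ is again a
relation, so we may take for $q$ a homogeneous component of $q_0(\cdot,v)$ which
does not vanish at $x_p$.
\end{proof}

\begin{thm}[Critical number of regressors]\label{thm:main}
For almost every design, the following holds.
\begin{itemize}
\item[(a)] If $p\le d$, every regular estimator has a $G$-unbiased estimator of
loss with finite variance.
\item[(b)] If $p>d$, there is a nonzero homogeneous polynomial $q$ on $V$ such that
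every estimator $\hmu(Z)$ with a $G$-unbiased estimator of loss satisfies
$q(\nabla)\,\dv\hmu=0$ in the sense of distributions. This excludes the lasso, for
every $\lambda>0$, and every estimator $Z+h(Z)$ with $h\in C_c^\infty$ and
$\dv h\not\equiv0$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Fix $t$ with $\dim\g t=d$. For almost every $X$ we have $X^\top\g t=\R^p$, and
Theorem \ref{thm:crit} applies.

(b) Lemmas \ref{lem:obs} and \ref{lem:alg} and \eqref{eq:link} give
$q(\nabla)(2\,\dv\hmu-p)=0$. Multiplying $q(\xi)$ by $x_p^\top\xi$ removes the
constant and preserves $q(x_p)\ne0$. For the lasso, \eqref{eq:lasso} shows that,
near $z_0$,
\[
q(\nabla)\,\dv\hmu=q(x_p)\,\Theta^{(\deg q)}(x_p^\top z-\lambda),
\]
where $\Theta$ is the Heaviside function. This distribution is not zero. Finally,
$q(\nabla)$ is injective on $C_c^\infty$, as the Fourier transform shows.
\end{proof}

\begin{remark}
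The words ``almost every'' cannot be removed. Let $G$ multiply
$\R^n=\mathbb C^m$ by a common phase, so that $d=1$, and let $V=\R^m$.
Multiplication by $i$ satisfies \eqref{eq:iso}, and Theorem \ref{thm:closed}
covers the lasso with $p=m$ regressors.
\end{remark}

\section{Finite groups and independent errors}\label{sec:finite}

When $G$ is finite, $d=0$ and there are no exceptional designs.

\begin{thm}\label{thm:finite}
Let $G$ be finite and let the design be arbitrary. If a Lipschitz estimator
$\hmu(Z)$ has a $G$-unbiased estimator of loss, then $\dv\hmu$ is almost
everywhere constant.
\end{thm}

\begin{proof}
For nonzero $\ell\in V$, the polynomial
$\prod_{w\in G\ell}(\ell^\top\xi-w^\top t)$ is a relation. By Lemma \ref{lem:obs},
the function $g=2\hmu-Z$ satisfies
\begin{equation}\label{eq:Dl}
D_\ell(\ell^\top g)=0,\qquad
D_\ell=\prod_{w\in G\ell,\ w\ne\ell}\partial_{P(\ell-w)} .
\end{equation}
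Note that $\ell^\top(\ell-w)>0$ for each factor. Let $\mathcal C$ be the set of
smooth maps $h:V\to V$, bounded together with each of their derivatives, which
satisfy \eqref{eq:Dl} for all $\ell$. It is stable under differentiation. We claim
that $\dv h=0$ for all $h\in\mathcal C$. The theorem follows on applying this to
the first derivatives of the mollifications of $g$.

We argue by induction on the dimension of a subspace $W\subset V$ such that
$h(z)=h(P_Wz)$, where $P_W$ is the orthogonal projector onto $W$. The case
$W=\{0\}$ is clear. Suppose first that $\partial_u\dv h=0$ for some nonzero
$u\in W$. The averages $L^{-1}\int_0^Lh(z+su)\,ds$ belong to $\mathcal C$ and have
the same divergence as $h$. Along a sequence $L\to\infty$, they converge locally
uniformly with all their derivatives, by the Arzel\`a--Ascoli theorem. The limit
belongs to $\mathcal C$ and depends only on the projection of $z$ onto
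$W\cap u^\perp$. By the induction hypothesis, $\dv h=0$.

In general, let $(\ell_i)$ be an orthonormal basis of $W$. Then
$\dv h=\sum_i\partial_{\ell_i}(\ell_i^\top h)$ is annihilated by
$\prod_iD_{\ell_i}$. On functions of $P_Wz$, this operator acts as a product
$\partial_{u_1}\cdots\partial_{u_k}$, where each $u_j$ has the form
$P_W(\ell_i-w)$ and is therefore nonzero. The case already treated, applied to
$\partial_{u_2}\cdots\partial_{u_k}h$, removes the first factor. Removing the
others in turn proves the claim.
\end{proof}

The next result uses the polarization argument of \citet{halmos}. We write
$\varphi$ for the standard normal density.

\begin{cor}\label{cor:iid}
Let the design be arbitrary, and let $\hmu(Z)$ be a Lipschitz estimator whose
divergence is not almost everywhere constant, such as the lasso. In each of the
following models, no statistic is unbiased for its loss for all $\mu\in V$ and all
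error laws.
\begin{itemize}
\item[(a)] The $\eps_i$ are i.i.d.\ with density proportional to $(1+\psi)\varphi$,
where $\psi\in C_c^\infty$ is even and unknown, and $|\psi|\le\eta$ for a given
$\eta\in(0,1)$.
\item[(b)] The $\eps_i$ are independent $\mathcal N(0,\sigma_i^2)$, where
$(\sigma_1,\dots,\sigma_n)$ is an unknown point of a given nonempty open subset of
$(0,\infty)^n$.
\end{itemize}
\end{cor}

\begin{proof}
Let $G$ be the group of signed permutations in (a), and of sign changes in (b).
Suppose that $\delta$ is unbiased, fix $\mu$, and let $B(y)$ be the average over
$Q\in G$ of $\delta(\mu+Qy)-\|\hmu(\mu+Qy)-\mu\|^2$. It suffices to prove that
$B=0$ almost everywhere. Indeed, $\delta$ is then unbiased under all invariant
densities in $C_c^\infty$, contrary to Theorem \ref{thm:finite}.

In (b), $B$ is a function of $(y_1^2,\dots,y_n^2)$ with mean zero, and this
statistic is complete. In (a), for any even $\psi\in C_c^\infty$, the polynomial
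$s\mapsto\int B(y)\prod_i(1+s\psi(y_i))\varphi(y_i)\,dy$ vanishes near $0$. Its
coefficient of $s^n$ is therefore zero. As $B$ is symmetric in its arguments,
polarization gives $\int B(y)\prod_i\psi_i(y_i)\varphi(y_i)\,dy=0$ for all even
$\psi_1,\dots,\psi_n\in C_c^\infty$. As $B$ is even in each argument, $B=0$ almost
everywhere.
\end{proof}

For affine functions of $Z$, the statistic $\delta_0$ is unbiased in model (a),
since only second moments are involved. Thus the original $C_p$ survives under
i.i.d.\ errors, while its extension to random degrees of freedom cannot be
repaired by any correction term.

\section{Unbiased loss estimators for circularly symmetric distributions}
\label{sec:circ}

\subsection{Circularly symmetric distributions}

Let $n=2m$, identify $\R^n$ with $\mathbb C^m$, and let $G$ be the torus which
multiplies each complex coordinate by its own phase. Then $d=m$. A basis of $\g$
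is $B_1,\dots,B_m$, where $B_j$ acts as the quarter turn $\iota$ on the $j$th plane
and as zero on the others. The coefficients $\beta$ are still real.

A $G$-symmetric error has independent uniform phases and, independently of them,
moduli with an arbitrary joint law. Independent isotropic errors in the plane,
with unknown and possibly different laws, are one example. Another is a stationary
Gaussian series of period $2m+1$ with unknown spectrum. After centering, it is
described by $m$ Fourier coefficients, which are independent circular Gaussian
variables with unknown variances.

In this section we assume that any $p$ rows of $X$ are linearly independent, as is
true of almost every design.

\subsection{The range of the closed form}

The matrix $\omega_j=X^\top B_jX$ is, up to sign, the exterior product of the
$j$th pair of rows of $X$. Such products span the skew-symmetric matrices. Hence,
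for almost every design, any $p(p-1)/2$ or fewer of the $\omega_j$ are linearly
independent.

\begin{prop}\label{prop:closed}
For almost every design, the following holds.
\begin{itemize}
\item[(a)] If $p(p-1)<n$, then \eqref{eq:iso} holds for the single matrix
$A=\sum_ja_jB_j$, where $a$ is any nonzero solution of $\sum_ja_j\omega_j=0$.
\item[(b)] If $p(p-1)\ge n$ and $p\ge4$, there are no linear function $c(U)$ and
homogeneous quadratic function $T(U)$ such that \eqref{eq:pen} is a penalty for
every regular Lipschitz $g(Z)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) A solution exists since $m>p(p-1)/2$, and it has more than $p(p-1)/2$ nonzero
entries. The corresponding planes contain at least $p$ rows of $X$, so $AX$ has
rank $p$.

(b) Suppose that $c$ and $T$ exist, and fix a nonzero $\ell\in V$. Write
$\ell^\top c(U)=\ell'^\top\eps$ with $\ell'\in V^\perp$, and
$\xi^\top T(U)\ell=\eps^\top S(\xi)\eps$, where $S(\xi)$ is symmetric, linear in
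$\xi\in V$, and vanishes on $V$. Take $g(z)=\ell\,e^{i\xi^\top z}$ and Gaussian
errors with covariance $\Sigma={\rm diag}(\sigma_j^2I_2)$. The penalty identity
becomes
\begin{equation}\label{eq:gauss}
(\ell+\ell')^\top\Sigma\xi=\Tr(S(\xi)\Sigma)-\xi^\top\Sigma S(\xi)\Sigma\xi .
\end{equation}
The terms of degree two in the variances give $\xi_j^\top S_{jk}(\xi)\xi_k=0$ for
each $2\times2$ block. Since $p\ge4$, the entries of $\xi_j$ and $\xi_k$ are part
of a coordinate system on $V$. Comparing coefficients, and using symmetry when
$j=k$, we get $S_{jk}(\xi)=(\iota\xi_j)u_{jk}^\top+u_{kj}(\iota\xi_k)^\top$ with
constant $u_{jk}\in\R^2$. In other words,
\[
S(\xi)=\sum_j\bigl\{(B_j\xi)u_j^\top+u_j(B_j\xi)^\top\bigr\},\qquad u_j\in\R^n .
\]
The equation $S(\xi)\xi=0$ reads $\sum_j(u_j^\top\xi)B_j\xi=0$, so $u_j\in V^\perp$.
Then $S(\xi)\xi'=0$ reads $\sum_j(\xi'^\top B_j\xi)u_j=0$ for all $\xi,\xi'\in V$.
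The $\omega_j$ being independent, all $u_j$ vanish and $S=0$. With $\Sigma=I$ and
$\xi=\ell$, equation \eqref{eq:gauss} gives $\ell=0$, a contradiction.
\end{proof}

\subsection{The lasso up to the critical number of regressors}

Theorem \ref{thm:crit} uses many derivatives of the estimator, and the lasso has
only one. The following uniform bound shows that one is enough.

\begin{lem}\label{lem:unif}
Let $p\le m$. For almost every design there is $c_0>0$ with the following
property. If $\xi\in V$ is a unit vector with no zero complex coordinate, and if
$A\in\g$ is such that $A\xi$ is a unit vector of $V^\perp$, then
\[
\|P^\perp h\|+\|P^\perp Ah\|\ge c_0\|h\|\qquad\text{for all }h\in(\g\xi)^\perp .
\]
\end{lem}

\begin{proof}
In this proof, products and quotients of vectors of $\mathbb C^m$ are taken
coordinatewise. For a unit vector $h$, we can write $\xi=r\zeta$, $h=v\zeta$ and
$A\xi=ia\zeta$, where $|\zeta_j|=1$, where $r,v,a$ are unit vectors of $\R^m$, and
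where $r_j>0$. Then $Ah=i(av/r)\zeta$.

Suppose that the left-hand side tends to zero along a sequence. After passing to a
subsequence, $(\zeta,r,v,a)$ converges, and in the limit $r\zeta,v\zeta\in V$ and
$ia\zeta\in V^\perp$. By the assumption on the rows of $X$, a nonzero vector of $V$
has fewer than $p/2$ zero complex coordinates, and a nonzero vector of $V^\perp$
has more than $p/2$ nonzero ones. So $av\ne0$ in the limit, and
$\|av/r\|\ge\|av\|$ is bounded away from zero. Along a further subsequence,
$(av/r)/\|av/r\|$ thus converges to a unit vector $b$ with $ib\zeta\in V$ and
$rb=\theta av$ for a finite $\theta\ge0$. Each of $r$ and $b$ has fewer than $m/2$
zero entries, so $\theta>0$. Rescaling $a$, we have found $\zeta$ and nonzero
$r,v,a,b\in\R^m$ with
\begin{equation}\label{eq:bad}
rb=av,\qquad a^\top b=0,\qquad r\zeta,\ v\zeta,\ ib\zeta\in V,\qquad
ia\zeta\in V^\perp .
\end{equation}

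It remains to show that the subspaces $V$ for which \eqref{eq:bad} can be solved
form a null set of the Grassmannian. We count the dimensions of semialgebraic
sets. The $p$-dimensional subspaces which contain $k$ given independent vectors
and are orthogonal to a given nonzero vector form a set which is empty or has
codimension $k(n-p)+p-k$. Note that $ib\zeta$ is orthogonal to $r\zeta$ and
$v\zeta$.

Suppose first that $r$ and $v$ are independent. The equations $rb=av$ define a
product of $m$ irreducible quadrics of dimension $3$, on which $a^\top b$ does not
vanish identically. Hence $(\zeta,r,v,a,b)$ ranges over a set of dimension at most
$4m-1$. For each value, $V$ lies in a set of codimension $3n-2p-3\ge4m-3$. For
each such $V$, the rescalings of $r,v,a,b$ which preserve $rb=av$ give a
three-dimensional family of solutions. These subspaces therefore form a set of
codimension at least $(4m-3)-(4m-1)+3=1$.

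Otherwise we may assume $v=r$. Fix the set $S$ of zero entries of $r$. Then $b=a$
outside $S$, so $(r,a,b)$ lies in a linear space of dimension $2m$, on which
$a^\top b$ does not vanish identically. Hence $(\zeta,r,a,b)$ ranges over a set of
dimension at most $3m-1$. For each value, $V$ lies in a set of codimension
$2n-p-2\ge3m-2$. Rescaling $r$ and $(a,b)$ gives a two-dimensional family of
solutions. The codimension is again at least $(3m-2)-(3m-1)+2=1$.
\end{proof}

\begin{thm}[Unbiased estimator of loss for the circular case]\label{thm:lasso}
For almost every design, the following holds.
\begin{itemize}
\item[(a)] If $p\le n/2$, every continuous piecewise affine estimator $\hmu(Z)$, and
in particular the lasso, has a $G$-unbiased estimator of loss with finite variance.
\item[(b)] If $p>n/2$, the lasso has no unbiased estimator of loss, even if the
errors are known to be independent circular Gaussian variables, with unknown
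variances.
\end{itemize}
\end{thm}

\begin{proof}
(a) We first construct a penalty for every $g:V\to V$ in the Sobolev space $H^1$.
Let $\xi\in V$ have no zero complex coordinate, as is true almost everywhere. Then
$\g\xi$ has dimension $m$, while $P\g\xi$ is orthogonal to $\xi$ and has dimension
at most $p-1<m$. So we can choose a unit vector
$\tau(\xi)\in\g\xi\cap V^\perp$, measurably in $\xi$. Let $A\in\g$ satisfy
$A\xi=\|\xi\|\tau$. By Lemma \ref{lem:unif}, the Moore--Penrose inverse of the map
$h\mapsto(P^\perp h,P^\perp Ah)$ on $(\g\xi)^\perp$ provides measurable and
uniformly bounded real matrices $L_1(\xi)$ and $L_2(\xi)$ such that
\[
h=L_1P^\perp h+L_2P^\perp Ah\qquad\text{for all }h\in(\g\xi)^\perp .
\]
The characteristic function $\Phi$ of $\eps\in\R^n$ is real and $G$-invariant.
Hence $h=\nabla\Phi(\xi)$ belongs to $(\g\xi)^\perp$ and
$Ah=\nabla^2\Phi(\xi)A\xi$. Writing these derivatives as expectations and
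multiplying by $e^{i\xi^\top\mu}$, we obtain
\begin{equation}\label{eq:fourier}
\esp\bigl[\eps\,e^{i\xi^\top Z}\bigr]
=\esp\bigl[\{L_1U+i\|\xi\|(\tau^\top U)L_2U\}\,e^{i\xi^\top Z}\bigr].
\end{equation}
For $g(z)=\int_V\tilde g(\xi)e^{i\xi^\top z}d\xi$, define
\begin{equation}\label{eq:gamma}
\gamma(Y)={\rm Re}\int_V\tilde g(\xi)^\top
\{L_1U+i\|\xi\|(\tau^\top U)L_2U\}\,e^{i\xi^\top Z}\,d\xi .
\end{equation}
This is a polynomial of degree two in $U$. By Plancherel's theorem, its
coefficients are functions of $Z$ whose $L^2(V)$ norms are $O(\|g\|_{H^1})$. For a
density in $\mathcal P_G$, it follows that $\esp[\gamma^2]$ and
$\esp[(\eps^\top g)^2]$ are $O(\|g\|_{H^1}^2)$. By \eqref{eq:fourier} and Fubini's
theorem, $\gamma$ is a penalty when $g$ is a Schwartz function. By density, the
same is true for all $g\in H^1$.

Now let $g=2\hmu-Z$ be continuous and piecewise affine. Identify $V$ with $\R^p$
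and write $g=\sum_{k\in\mathbb Z^p}g_k$, where $g_k=\chi(\cdot-k)g$ and the
translates of $\chi\in C_c^\infty$ form a partition of unity. Let $\phi_s$ be a
mollifier of radius $s\le1$. The functions $g_k$ and $J_{g_k}$ are $O(1+\|k\|)$.
They also have a Lipschitz constant of this order on every ball which avoids the
finitely many hyperplanes bounding the pieces. The points near the support of
$g_k$ which lie within distance $s$ of these hyperplanes have volume $O(s)$.
Therefore
\[
\|g_k-g_k*\phi_s\|_{H^1}\le C(1+\|k\|)\sqrt s .
\]
Take $s_k=(1+\|k\|)^{-2p-4}$. Then $g^\circ=\sum_kg_k*\phi_{s_k}$ is regular and
$g-g^\circ\in H^1$. The first part has a square integrable penalty by Theorem
\ref{thm:main}(a) and \eqref{eq:link}, and the second by \eqref{eq:gamma}. Their
sum is a penalty for $g$, and \eqref{eq:link} gives the result.

(b) Define $B$ as in the proof of Corollary \ref{cor:iid}, averaging now over the
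torus. It is a function of the $m$ squared moduli, which form a complete statistic
for the Gaussian family. An estimator which is unbiased in that family thus has
$B=0$ almost everywhere, and is unbiased under all invariant densities in
$C_c^\infty$. This contradicts Theorem \ref{thm:main}(b).
\end{proof}

\section{Discussion}

The robustness of $C_p$ found by \citet{bcfsw} needs much less than spherical
symmetry. For a generic design, exact unbiasedness costs one dimension of
continuous symmetry per regressor. Spherical errors allow $n-1$ regressors and
circular errors allow $n/2$. Real i.i.d.\ errors of unknown law offer only a finite
group and allow none, even arbitrarily close to the Gaussian density. In that
setting, a criterion for the lasso must carry some bias, as those studied by
\citet{fathi} do.

Our results concern unbiasedness, and we have not studied the models which the new
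criteria select. The estimator \eqref{eq:dG} requires only linear algebra and the
Jacobian of the fit at the data. The estimators of Theorems \ref{thm:crit} and
\ref{thm:lasso} depend on the fit over the whole sample space, and we give no
quantitative bound on their variance. Finding the smallest possible variance as $p$
approaches $d$ is a natural next problem. It also remains open whether the lasso
attains $p=d$ for every compact group, as it does for the orthogonal group and for
the torus.

\begin{thebibliography}{99}\small

\bibitem[Boisbunon et~al.(2014)]{bcfsw}
Boisbunon, A., Canu, S., Fourdrinier, D., Strawderman, W. and Wells, M.~T. (2014).
AIC, $C_p$ and estimators of loss for elliptically symmetric distributions.
\emph{Int. Stat. Rev.} 82. arXiv:1308.2766.

\bibitem[Chatterjee and Meckes(2008)]{cm}
Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using
exchangeable pairs. \emph{ALEA} 4.

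\bibitem[Eldar(2009)]{eldar}
Eldar, Y.~C. (2009). Generalized SURE for exponential families: applications to
regularization. \emph{IEEE Trans. Signal Process.} 57.

\bibitem[Fathi et~al.(2022)]{fathi}
Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian
assumption in shrinkage and SURE in high dimension. \emph{Ann. Statist.} 50.
arXiv:2004.01378.

\bibitem[Fourdrinier et~al.(2008)]{fsw}
Fourdrinier, D., Strawderman, W.~E. and Wells, M.~T. (2008). Improved estimation for
elliptically symmetric distributions with unknown block diagonal covariance matrix.
\emph{Statist. Decisions} 26.

\bibitem[Fourdrinier and Wells(1995)]{fw}
Fourdrinier, D. and Wells, M.~T. (1995). Estimation of a loss function for
spherically symmetric distributions in the general linear model.
\emph{Ann. Statist.} 23.

\bibitem[Fry and Taylor(2023)]{fry}
Fry, K. and Taylor, J.~E. (2023). Unbiased estimation of structured prediction
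error. arXiv:2310.10740.

\bibitem[Halmos(1946)]{halmos}
Halmos, P.~R. (1946). The theory of unbiased estimation.
\emph{Ann. Math. Statist.} 17.

\bibitem[Hartley et~al.(1969)]{hrk}
Hartley, H.~O., Rao, J.~N.~K. and Kiefer, G. (1969). Variance estimation with one
unit per stratum. \emph{J. Amer. Statist. Assoc.} 64.

\bibitem[H\"ormander(1958)]{hormander}
H\"ormander, L. (1958). On the division of distributions by polynomials.
\emph{Ark. Mat.} 3.

\bibitem[Kagan and Palamodov(1967)]{kp}
Kagan, A.~M. and Palamodov, V.~P. (1967). Incomplete exponential families and
unbiased minimum variance estimates. I. \emph{Teor. Veroyatnost. i Primenen.} 12.

\bibitem[{\L}ojasiewicz(1959)]{loj}
{\L}ojasiewicz, S. (1959). Sur le probl\`eme de la division.
\emph{Studia Math.} 18.

\bibitem[Mallows(1973)]{mallows}
Mallows, C.~L. (1973). Some comments on $C_p$. \emph{Technometrics} 15.

\bibitem[Procesi and Schwarz(1985)]{ps}
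Procesi, C. and Schwarz, G. (1985). Inequalities defining orbit spaces.
\emph{Invent. Math.} 81.

\bibitem[Stein(1981)]{stein}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} 9.

\bibitem[Tachella et~al.(2024)]{tachella}
Tachella, J., Davies, M. and Jacques, L. (2024). UNSURE: self-supervised learning
with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

\bibitem[Wijsman(1958)]{wijsman}
Wijsman, R.~A. (1958). Incomplete sufficient statistics and similar tests.
\emph{Ann. Math. Statist.} 29.

\bibitem[Zou et~al.(2007)]{zht}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the
lasso. \emph{Ann. Statist.} 35.

\end{thebibliography}
\end{document}
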